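# Strongly Polynomial Algorithms for Graphic Polymatroids in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the covering number, a minimum-cost base and the packing number in a graphic polymatroid with arbitrary real capacities, using $m^{1+o(1)}$ arithmetic operations and comparisons on a connected graph with $n$ vertices and $m$ edges. The algorithms are strongly polynomial and randomized, and with high probability their answers are exact. They give the arboricity, an optimal reinforcement, the strength, and also the whole principal partition. Gabow's strongly polynomial bounds are $O(nm\log(n^2/m))$ for covering and $O(n^2m\log(n^2/m))$ for the other two problems. Recent almost-linear algorithms require capacities with few bits, and we reduce the general case to that one deterministically. The reduction builds a spanning tree in which every nearly tight set is a subtree, and then solves a parametric closure problem defined by this tree.

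## 1. Introduction

The graphic polymatroid determines the arboricity of a graph, its strength, and the cheapest way to reinforce it. Gabow [Ga98] gave algorithms for these problems whose running times do not depend on the capacities. Much faster algorithms have appeared recently, but they pay for every bit of the capacities. We show that almost-linear time is possible with no dependence on the capacities.

The given graph is connected and has $n$ vertices and $m$ edges. Time counts arithmetic operations and comparisons on real numbers, and operations on words of $O(\log m)$ bits. On rational input all our numbers have polynomial length, so the algorithms are strongly polynomial. Each of the following three results holds *with high probability*, meaning at least $1-m^{-a}$ for any prescribed constant $a$.

For covering, we compute the fractional arboricity in time $m^{1+o(1)}$. The best earlier strongly polynomial bound we know is $O(nm\log(n^2/m))$ [Ga98]. For polynomially bounded integer capacities, Cen et al. [CFL] achieved time $\sqrt n\,m^{1+o(1)}$, and the directed minimum cut algorithm of Fleischmann et al. [FLSW] lowers this to $m^{1+o(1)}$. For unit capacities the forests can also be found in almost-linear time [CA].

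Next, we find a minimum-cost base in time $m^{1+o(1)}$, improving the bound $O(n^2m\log(n^2/m))$ of [Ga98]. This solves Cunningham's reinforcement problem [C85] in the same time. Almost-linear time was known for minimum-cost tree packing with unit capacities [EP].

For packing, we compute the strength and the principal partition in time $m^{1+o(1)}$. The strongly polynomial algorithms of [CC, Ga98, K] take time $n^2m$, up to a logarithmic factor. Chandrasekaran and Sagar [CS] achieve $m^{1+o(1)}$ for polynomially bounded integers, with a number of flow computations that grows with the length of the capacities. Their subroutine for one fixed parameter value uses only $O(\log n)$ flows, so with Orlin's algorithm [O13] it takes $\tilde O(nm)$ operations. We improve this to $m^{1+o(1)}$ as well.

Gabow's algorithms are deterministic and use linear space. Ours use space $m^{1+o(1)}$ and are Monte Carlo. The only randomized step is the subroutine of [CS], which we call on numbers of polylogarithmic length. We do not list the trees of a packing or covering.

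Our method has two parts. The first uses rounded capacities to find a tree that represents the rank function on all nearly optimal sets. Trees that respect an optimum are central to [FLSW, CS], where they are obtained by sampling. Our construction is a deterministic recursion. It draws on Gabow's centroids of intersecting families [Ga95] and on the orientation behind his equivalent graph [Ga98].

The tree leaves a parametric closure problem with real weights. Published strongly polynomial flow algorithms [O13, DOSV] are too slow for our purpose, so the second part solves this problem directly. As in [O93], we contract arcs that acquire a large flow and skip empty scales. The flow is maintained by a barrier method with minimum-ratio cycles [CKLP]. Contraction inside such a method was used in [CKLM] for incremental strong components.

Section 2 reduces the base problem to finding optimal sets. Section 3 constructs the tree. Sections 4 and 5 give the closure algorithm. Section 6 finds a base, and Section 7 treats covering and packing. We finish this section with notation and the results we use.

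For a vector $f$ and a set $X$, $f(X)$ is the sum of $f$ over $X$. The set of edges with both ends in $X$ is $\gamma(X)$. Let $r$ be the graphic rank function of $G=(V,E)$, and for $k>0$ let $P(kr)=\{b\ge 0 \mid b(F)\le kr(F) \text{ for all } F\subseteq E\}$. A *base* of a capacity vector $c\ge0$ is a maximal $b\in P(kr)$ with $b\le c$. The greedy algorithm finds a minimum-cost base by raising each component as far as possible, in order of cost. Every base satisfies [E]

$$b(E)=c(E)-g(k),\qquad\text{where } g(\lambda)=\max\{c(F)-\lambda r(F)\mid F\subseteq E\}.\tag{1}$$

A set attaining $g(\lambda)$ is *$\lambda$-optimal*. Finding one is the *attack problem* [C85]. In this problem we can put loops into $F$, discard edges of capacity 0, and identify one vertex from each component. So we may assume the graph is connected and loopless and $c>0$.

A number is *short* if its binary expansion has $\log^{O(1)}m$ digits. We rely on three results.

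**(A)** [BCK] A minimum-cost flow on $m$ arcs, with integer data of absolute value at most $W$, can be found deterministically in time $m^{1+o(1)}\log^{O(1)}W$.

**(B)** [CS, Theorem 1.2] For integer capacities at most $W$ and rational $\lambda=p/d$, the attack problem can be solved with error probability $\eta$ by $O(\log(n/\eta))$ maximum flows and $O(m\log^3m\log(n/\eta))$ further expected operations. The networks have $O(m\log^2n)$ arcs and integer capacities $(nW(p+d))^{O(1)}$.

By (A) and (B), an instance with $s=O(m)$ edges and short numbers is solved with high probability in time $s\,m^{o(1)}$. We make polynomially many such calls and assume from now on that all succeed.

**(C)** [CKLM] Let a connected graph of bounded degree have $O(m)$ edges. Each edge has a positive length and a gradient, both of $O(\log m)$ binary digits. The gradient changes sign when the edge is traversed backwards. The *ratio* of a closed walk is its total gradient divided by its total length. An update replaces an edge by a parallel edge with new values.

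For some $\alpha=m^{o(1)}$, a deterministic data structure explicitly maintains a forest $\Phi$ under polynomially many updates, with initial time $\alpha m$ and amortized update time $\alpha$. The forest consists of copies of vertices and edges of the graph, at most $\alpha$ of each, with incidences preserved. (It may also join two copies of a vertex by an edge of length 0.) Moreover:

1. The structure supplies a closed walk, made of at most $\alpha$ paths of $\Phi$ and single edges, whose ratio is at most $1/\alpha$ times the minimum ratio of a cycle.
2. Any two vertices at distance $d$ have copies at distance at most $\alpha d$ in $\Phi$.

Property 1 is the minimum-ratio cycle structure of [CKLM, Section 3]. Property 2 follows by adding to $\Phi$ the forests of the sparse neighborhood covers of [CKLM, Section 6], one for each of $O(\log m)$ radii $2^i$.

## 2. Optimal sets and the greedy base

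This section records the standard nesting property of optimal sets and uses it to simulate the greedy algorithm.

Let $c\le c'$, let $F$ be $k$-optimal for $c$, and let $F'$ be $k$-optimal for $c'$. By submodularity, replacing $F$ by $F\cap F'$ and $F'$ by $F\cup F'$ raises the sum of the two objective values by at least $(c'-c)(F-F')$. Hence

$$F\cap F' \text{ is optimal for } c,\qquad F\cup F' \text{ is optimal for } c',\qquad (c'-c)(F-F')=0.\tag{2}$$

**Lemma 2.1.** The greedy base of $c$ for a given order can be found by solving attack problems on minors with $O(m\log m)$ edges in total, plus $\tilde O(m)$ time. These problems have parameter $k$, and each capacity is 0 or a component of $c$. If $c$ and $k$ are short, so is the base.

**Proof.** Number the edges in the given order, and let $c^i$ be $c$ with all components after the $i$th set to 0. We find nested sets $F_1\subseteq\dots\subseteq F_m$ with $F_i$ optimal for $c^i$. Put $F_0=\emptyset$ and $F_{m+1}=E$.

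Suppose $F_p\subseteq F_{p'}$ are known and $i$ is midway between $p$ and $p'$. By (2), some optimal set for $c^i$ lies between them. We find it by an attack problem on the minor that contracts $F_p$ and deletes $E-F_{p'}$, and we recurse on both halves. The minors at one depth have disjoint edge sets.

After $i$ steps the greedy algorithm holds a base of $c^i$. So (1) gives $b_1+\dots+b_i=c^i(E-F_i)+kr(F_i)$. We know when each edge enters the chain, so one pass with set merging computes all these values. ∎

Now let $G$ be connected and loopless and let $c>0$. On $\lambda>0$ the function $g$ is convex and piecewise linear, with integer slopes rising from $-(n-1)$ to 0. For $1\le j\le n-1$, the *$j$th breakpoint* $\lambda_j$ is the unique point where $-(j-\frac12)$ is a subgradient. By (2) there are a smallest and a largest $\lambda_j$-optimal set, $F^-$ and $F^+$. They satisfy $r(F^-)<j\le r(F^+)$.

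By (1), $\lambda_1$ is the least $k$ with $c\in P(kr)$. This is the fractional covering number, or fractional arboricity. Likewise $\lambda_{n-1}$ is the greatest $k$ for which a base has $b(E)=k(n-1)$. This is the fractional packing number, or strength.

## 3. A guide tree for graphic polymatroids

This section replaces the polymatroid, near any given parameter value, by a closure problem.

For $x\in\mathbf R_+^E$ and nonempty $X\subseteq V$, define the slack $s(X)=|X|-1-x(\gamma(X))$. Intersecting sets satisfy $s(X\cap Y)+s(X\cup Y)\le s(X)+s(Y)$. For $\eta>0$, call $X$ *$\eta$-tight* if $s(X)\le\eta$. Call $x$ an *$\eta$-base* if $V$ is $\eta$-tight and every slack is at least $-\eta$.

**Lemma 3.1.** Let $x$ be an $\eta$-base, $n\ge2$, and $\eta'=4n(9n)^{\lceil\log n\rceil}\eta<1$. Then $O(\log n)$ attack problems find a partition $\mathcal B$ of $V$ into $\eta'$-tight sets of size at most $3n/4$ such that either

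(a) $|\mathcal B|\le 3n/4$, or

(b) $\mathcal B$ contains a singleton $\{v\}$, and every $\eta$-tight set avoiding $v$ lies in one part.

**Proof.** For $W\subseteq V$ and $\eta\le\theta<1/4$, an attack problem finds a partition of $W$ that maximizes the sum of $x(\gamma(B))-(1-4\theta)(|B|-1)$ over its parts. Call these parts the *$\theta$-blocks* of $W$. Splitting a block into singletons does not help, so each block is $4n\theta$-tight.

Every $\theta$-tight $X\subseteq W$ lies in one block. If it met $p\ge2$ blocks, the edges of $\gamma(X)$ between them would have weight at least $p-1-\theta-p\eta$. This exceeds $(1-4\theta)(p-1)$, so merging those blocks would help.

Let $l=\lceil\log n\rceil$ and $\theta_i=(9n)^{l-i}\eta$. Call a set *large* if it has more than $3n/4$ vertices. We maintain a nonempty set $R_i$ with $|R_i|\le2^{l-i}$ such that $V-R_i$ has no large $\theta_i$-block. Initially $R_0=V$. If $R_i=\{v\}$, then these blocks together with $\{v\}$ satisfy (b).

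Otherwise split $R_i$ into halves $R',R''$ and compute the $\theta_{i+1}$-blocks of $V-R'$ and of $V-R''$. If one of the two has no large block, that half is $R_{i+1}$. If both have one, let $B$ be the intersection of the two large blocks. Then $|B|>n/2$, $B$ avoids $R_i$, and $s(B)\le 8n\theta_{i+1}+\eta\le\theta_i$. So $B$ lies in a $\theta_i$-block of $V-R_i$ and is not large. The partition into $B$ and singletons satisfies (a). ∎

**Lemma 3.2.** There is a constant $C$ with the following property. Given a short $\eta\le2^{-C\log^3m}$ and a short $\eta$-base $x$, in time $m^{1+o(1)}$ we can find a spanning tree in which every $\eta$-tight set induces a subtree.

**Proof.** We build the tree recursively from *heavy* edges, those with $x_e\ge1/(2m)$. Here $m$ refers to the original graph, while $n$ and $\eta$ refer to the current call. The case $n=1$ is trivial. Otherwise take $\mathcal B$ from Lemma 3.1 and put $\eta''=3n\eta'$. The recursion will have depth $O(\log m)$, and each level multiplies $\eta$ by $m^{O(\log m)}$. So for large $C$ we always have $(n+2)\eta''<1/(2m)$.

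In the contracted graph $G/\mathcal B$, a set $\mathcal Y$ of parts has slack $s'(\mathcal Y)=s(\bigcup\mathcal Y)-\sum_{B\in\mathcal Y}s(B)$. This is at least $-(n+1)\eta'$, and $s'(\mathcal B)\le(n+1)\eta$. Thus $x$ gives an $\eta''$-base of $G/\mathcal B$, and also of each $G[B]$.

Let $X$ be $\eta$-tight and let $\mathcal Y$ consist of the parts that meet $X$. Let $E'$ be the set of edges that join two parts of $\mathcal Y$ but are not in $\gamma(X)$. Then
$$s(X)=\sum_{B\in\mathcal Y}s(X\cap B)+s'(\mathcal Y)+x(E').$$
The lower bounds on the terms on the right show that each of them is at most $(2n+2)\eta'\le\eta''$. In particular $E'$ has no heavy edge.

Recursion gives a tree for each $G[B]$, and $X\cap B$ is connected in it. It remains to find a heavy spanning tree of $G/\mathcal B$ in which every such $\mathcal Y$ is connected. Its edges inside $\mathcal Y$ will lie in $\gamma(X)$, so $X$ will be connected in the union of the trees. In case (a) we recurse on $G/\mathcal B$.

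In case (b), $\mathcal Y$ is a single part or contains $v$. Divide each $x_e$ in $G/\mathcal B$ between its two ends so that $v$ receives at most $\eta''$ and every other vertex at most $1+\eta''$. One maximum flow does this, since all slacks are at least $-\eta''$. View each share as an arc directed to the end that receives it.

The shares total at least $|\mathcal B|-1-\eta''$. So a nonempty set $\mathcal Z$ avoiding $v$ receives at least $|\mathcal Z|-(n+1)\eta''$. At most $|\mathcal Z|-1+\eta''$ of this comes from its own edges. Hence some arc of weight at least $1/(2m)$ enters $\mathcal Z$, and such arcs contain a spanning arborescence rooted at $v$.

An $\eta''$-tight set $\mathcal Y$ containing $v$ receives at most $|\mathcal Y|-1+n\eta''$. So its entering arcs have total weight at most $(n+1)\eta''<1/(2m)$. No arc of the arborescence enters $\mathcal Y$, and therefore $\mathcal Y$ is connected in it.

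The graphs at one depth of the recursion are connected and edge-disjoint, and all numbers are short. The time bound follows. ∎

A *closure problem* consists of a digraph $(U,A)$, real weights $w(v)$ and masses $\mu(v)\in\{0,1\}$. A node set is *closed* if no arc leaves it. Put
$$h(\lambda)=\max\{w(S)-\lambda\mu(S)\mid S\text{ closed}\}.$$
Optimal sets of $h$, and its $j$th breakpoint for $1\le j\le\mu(U)$, are defined as for $g$. Fix a sufficiently small power of two $\rho=2^{-O(\log^3m)}$.

**Lemma 3.3.** Given real $c\ge0$ and $k>0$, in time $m^{1+o(1)}$ we can construct a closure problem of size $O(m\log m)$, with $E\subseteq U$, that has the following property. Whenever $|\lambda-k|\le\rho k$, we have $h(\lambda)=g(\lambda)$, and the $\lambda$-optimal edge sets are exactly the sets $S\cap E$ for $\lambda$-optimal closed $S$.

**Proof.** Scale so that $k=1$. Round each $\min\{c_e,1\}$ down to a multiple of $\rho$, by binary search. Append a spanning star of new edges with capacity 1, placed last in the order. Lemma 2.1 finds the greedy base $x$ of this vector in $P(r)$. All its slacks are nonnegative and $s(V)=0$.

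Rounding down a base of $c$ shows that $x(E)\ge c(E)-g(1)-m\rho$. Let $F$ be $\lambda$-optimal with $|\lambda-1|\le\rho$. Then $c(F)-r(F)\ge g(1)-2n\rho$, so
$$x(F)\ge x(E)-c(E-F)\ge r(F)-(m+2n)\rho.$$
Thus each component of $(V,F)$ is $\eta$-tight for $\eta=(m+2n)\rho$. Let $T$ be the tree that Lemma 3.2 gives for this $\eta$.

For any $F\subseteq E$, let $r_T(F)$ count the edges of $T$ that lie on the tree path of some edge of $F$. These edges span $F$, so $r_T(F)\ge r(F)$. Equality holds when the components of $(V,F)$ are subtrees, and hence for all the optimal sets above.

Create a node of weight $c_e$ and mass 0 for each $e\in E$, and a node of weight 0 and mass 1 for each edge of $T$. Root $T$. For each upward path of $2^i\ge2$ edges create a node of weight and mass 0, with arcs to its two halves. Give each $e\in E$ arcs to $O(\log n)$ nodes that make up its tree path.

A closed set $S$ with $S\cap E=F$ has weight $c(F)$ and mass at least $r_T(F)$. The smallest such $S$ has mass exactly $r_T(F)$. The lemma follows. ∎

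## 4. Parametric closure

This section gives an algorithm for the $j$th breakpoint $\lambda^*$ of a closure problem. It also finds the smallest and largest $\lambda^*$-optimal closed sets, $S^-$ and $S^+$. We bound the total movement of a flow here, and Section 5 turns this into a time bound.

**The network.** Add a root $o$. For every node $v$ add an arc $ov$ of cost 0 and an arc $vo$ of cost 1. Arcs of $A$ cost 0. Write $a$ for the cost vector. In Sections 4 and 5, $m$ is a sufficiently large power of two that bounds the number of arcs.

For a vector $z$ on the arcs, $\partial z(v)$ is the outflow minus the inflow at $v$. A *demand* is a vector on $U$, with the root supplying the balance.

Put $J=j-\frac12$ and $w^*=w-\lambda^*\mu$. Let $y$ be the convex combination of the incidence vectors of $S^-$ and $S^+$ that has $\mu\cdot y=J$, and let $y_o=0$. Both coefficients are at least $1/(2|U|)\ge1/m$. So each reduced cost $\sigma_{uv}=a_{uv}+y_v-y_u$ is 0 or lies in $[1/m,1]$. Also
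$$\sigma\cdot z=a\cdot z-y\cdot\partial z.$$
The algorithm does not know $\sigma$, but it can evaluate $\sigma\cdot z$ when $\partial z$ is a multiple of $\mu$.

Nonnegativity of the reduced costs describes the convex hull of the closed sets, and $y$ maximizes $w^*\cdot y$ over it. By duality there is $f^*\ge0$ with $\partial f^*=w^*$ and $\sigma\cdot f^*=0$.

Take $\alpha\ge\log m$ from (C), and set
$$\kappa=\Big\lceil\sqrt{\log m/\log\alpha}\,\Big\rceil,\quad \Gamma=(1+\alpha)^{\kappa+3},\quad L=\log^2m,$$
$$q=\frac1{\alpha\Gamma L^3},\quad \varepsilon=\frac q{\alpha L},\quad \delta=m^{-4},\quad \zeta=m^{-12}.$$
Then $\Gamma$, $1/q$ and $1/\varepsilon$ are $m^{o(1)}$. All constants hidden by $O(\cdot)$ are absolute.

**The state.** The algorithm maintains a flow $x$. Each arc is *live* at first and may later be *frozen*. The components of the frozen arcs are *clusters*, and those avoiding $o$ are *free*.

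Write $d\equiv d'$ if $d(C)=d'(C)$ for every free cluster $C$. If $\partial z\equiv d$, we can make $\partial z=d$ by changing $z$ on frozen arcs only. Call $z$ *neutral* if $\partial z\equiv\nu\mu$ for some real $\nu$.

Let $\ell_e=1/x_e$ for live arcs and $\ell_e=0$ for frozen arcs. Define
$$\|d\|=\min\{\ell\cdot|z| : \partial z\equiv d\},\qquad \Psi=\sum_{e\text{ live}}\big(\sigma_ex_e+\ln(2m^3/x_e)\big).$$

Each live arc has a *recorded length* $\bar\ell_e$. To *refresh* $e$ is to compute $x_e$ and reset $\bar\ell_e$ to $1/x_e$, rounded to a multiple of $\zeta$. Section 5 does this often enough that $\bar\ell_e=(1\pm O(\varepsilon))\ell_e$ at all times. A refresh that finds $x_e\ge m^3$ freezes $e$. So live arcs have $x_e\le2m^3$, and every term of $\Psi$ is nonnegative. Until Lemma 4.4 we assume

$$\text{every arc frozen so far has }\sigma_e=0.\tag{3}$$

We run structure (C) on the network. A live arc has length $\bar\ell_e$ and gradient $a_e-\bar\ell_e$. A frozen arc has length $\zeta$ and gradient $a_e$. To bound the degrees, each node is expanded into a path of edges of length $\zeta$ and gradient 0.

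For a flow $z$ given as a weighted sum of walks, $\operatorname{len}(z)$ is its total length under these recorded values, counted without cancellation. Its *slope* is $\sigma\cdot z-\sum_{e\text{ live}}\bar\ell_ez_e$. For a closed walk the slope equals the total gradient.

A *move* adds to $x$ a vector $z$ with $\operatorname{len}(z)\le\varepsilon$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le\frac12$, a move raises $\Psi$ by at most

$$(\sigma-\ell)\cdot z+O(\varepsilon)\operatorname{len}(z).\tag{4}$$

**Centering.** The *star* is the flow that sends one unit from $o$ to each node $v$ of mass 1. It uses $ov$ forwards or $vo$ backwards, whichever has smaller recorded length. To *center*, repeatedly choose the first available direction in this list:

1. For a live arc $e$ with $\bar\ell_e>2$, the directed cycle $ovo$ if $e$ is $ov$ or $vo$, and the directed cycle $ouvo$ if $e=uv\in A$.
2. The closed walk of (C), if its ratio is at most $-q/\alpha$.
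3. The star or its negative, if its slope is at most $-q/\alpha$ times its recorded length.

Scale the direction by a power of two so that $\varepsilon/2<\operatorname{len}(z)\le\varepsilon$, and make the move. The state is *centered* when no direction is available.

A cycle of the first kind has cost 1, so its ratio is at most $-1/3$. Hence by (4) every centering move lowers $\Psi$ by at least $q\operatorname{len}(z)/(2\alpha)$. Moves of the first kind only increase flows, and other moves occur only when all recorded lengths are at most 2. So live arcs always have $x_e\ge1/3$.

**Lemma 4.1.** In a centered state, every neutral $z$ satisfies $|(\sigma-\ell)\cdot z|=O(q)\,\ell\cdot|z|$. Furthermore the recorded length of the star is $\Theta(\|\mu\|)$.

**Proof.** First let $z$ be a simple cycle. If it has no live arc, both sides vanish. Otherwise its edges of length $\zeta$ are negligible, so its recorded length is $O(\ell\cdot|z|)$. By (C), neither of its directions has ratio below $-q$. This gives the bound for cycles, and decomposition gives it for all circulations.

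Let $P$ be a simple path from $v$ to $o$, with arcs in either direction. Its cost is 0 or 1. Close it with $e=ov$ in the first case and with $e=vo$ reversed in the second. The result is a circulation of cost 0, so the bound gives $\ell_e\le2\ell(P)$. Since $\|\mu\|$ is the sum of the distances to $o$ from the nodes of mass 1, the star $z^0$ has $\|\mu\|\le\ell\cdot|z^0|\le3\|\mu\|$.

The number $\sigma\cdot z^0=a\cdot z^0+J$ is not an integer, so by (3) the star has a live arc. Its recorded length is therefore $\Theta(\|\mu\|)$. As the state is centered, $|(\sigma-\ell)\cdot z^0|=O(q)\|\mu\|$.

Finally let $z$ be neutral. We may assume $\partial z=-\nu\mu$. Then $|\nu|\,\|\mu\|\le\ell\cdot|z|$, and $z-\nu z^0$ is a circulation of $\ell$-length $O(\ell\cdot|z|)$. Add the bounds for this circulation and for $\nu z^0$. ∎

**The main loop.** Call a free cluster *massive* if $\mu(C)>0$. The vector $y$ is fractional exactly on $S^+-S^-$. By (3) this set is a union of free clusters, so a massive cluster always exists. Each iteration of the following loop is a *phase*.

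> $x\leftarrow$ the sum, over all arcs $e$, of the cycle of the first kind for $e$; $\;t\leftarrow0$; center;
>
> **loop**
>
> &emsp; $p\leftarrow$ a median element of the values $w(C)/\mu(C)$ of the massive clusters;
>
> &emsp; let $\operatorname{dev}(C)$ denote $|w(C)-p\mu(C)|/\max\{1,\mu(C)\}$ for a free cluster $C$;
>
> &emsp; **if** every $\operatorname{dev}(C)$ is 0 **then return** $p$;
>
> &emsp; $t\leftarrow\max\{t,\ \delta/\max_C\operatorname{dev}(C)\}$; $\;b\leftarrow0$;
>
> &emsp; **for** each free $C$ with $t\operatorname{dev}(C)\ge\delta$ (an *active* cluster) **do**
>
> &emsp;&emsp; at one node of $C$ set $b$ to $t(w(C)-p\mu(C))$, rounded to a multiple of $\delta$;
>
> &emsp; route $b$; $\;t\leftarrow2t$;

Routing is described below. Up to $\equiv$, it adds $b$ and a multiple of $\mu$ to $\partial x$.

When routing starts, let $K_0$ count the active clusters and $M$ the massive ones. Let $D$ count the *due* clusters, the free clusters with $t|w^*(C)|\ge\delta/2$.

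**Lemma 4.2.** Each phase has $1\le K_0\le2D$, and $M\le2D$ if $t|p-\lambda^*|>\delta/2$. It also has $t|p-\lambda^*|=O(m^5)$ and $\sum_v|b(v)|=O(m^6)$. The sum of $D$ over all phases is $O(m\log m)$.

**Proof.** The choice of $t$ gives $K_0\ge1$. If $t|p-\lambda^*|\le\delta/2$, every active cluster is due. Otherwise, since $p$ is a median, at least half the massive clusters are due. Active clusters of mass 0 are always due. This proves the first sentence.

We claim that whenever routing starts, some real $\nu$ satisfies
$$\sum_{C\text{ free}}|\partial x(C)-tw^*(C)+\nu\mu(C)|\le1.\tag{5}$$
First consider what (5) implies. Arcs between clusters are live, so $|\partial x(X)|\le2m^4$ for any union $X$ of clusters. The set $X=S^+-S^-$ has $w^*(X)=0$ and $\mu(X)\ge1$, which gives $|\nu|=O(m^4)$. Hence $t|w^*(C)|=O(m^5)$ for each free $C$. Since $p-\lambda^*=w^*(C)/\mu(C)$ for some $C$, the bounds on $p$ and $b$ follow.

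Moreover $t$ at least doubles in each phase, so a cluster is due in only $O(\log m)$ phases that satisfy (5). At most $2|U|$ sets are ever free clusters. So these phases have $\sum D=O(m\log m)$, and there are $O(m\log m)$ of them.

Now prove (5) by induction. Its left side, minimized over $\nu$, starts at 0. Merging clusters and centering do not increase it. Raising $t$ to $\delta/\max\operatorname{dev}$ adds at most $\delta m$. Routing $b$ and doubling $t$ together add at most $\delta m$. So the left side is $O(\delta m^2\log m)<1$. ∎

**Routing.** We route $b$ in $1/\zeta$ *ticks*, each of duration $\zeta$. A tick adds $\zeta\Delta$ to $x$ and is followed by centering. Here $\Delta$ is a flow with $\partial\Delta\equiv b-\nu\mu$ for some $\nu$. It may change between ticks.

The ticks of a phase are grouped into *stages* with budgets $K=K_0,2K_0,4K_0,\dots$. A stage consists of $L$ *epochs*. An epoch ends once the recorded lengths of its ticks sum to at least $K$. The last stage of a phase may be cut short; the others are *complete*.

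To analyze a phase, round $t(\lambda^*-p)$ toward zero to a multiple $\nu^*$ of $\delta$. On the free clusters, $b-\nu^*\mu$ differs from $tw^*$ by at most $\delta m$ in total. Adding flow on root arcs to $tf^*$ therefore gives a flow $f$, fixed for the phase, with
$$f\ge0,\qquad\partial f\equiv b-\nu^*\mu,\qquad\sigma\cdot f\le\delta m.$$
Let $\Lambda=\ell\cdot f$, which varies with $x$. Section 5 maintains $\Delta$ so that $\operatorname{len}(\Delta)\le m^8$, which makes each tick a move. It also ensures that in a stage with $K\ge2D$,

$$\operatorname{len}(\Delta)\le\Gamma(\Lambda_{\max}+1/m).\tag{6}$$

Here $\Lambda_{\max}$ is the largest value of $\Lambda$ at the start of a tick of the current epoch, up to the present tick.

**Lemma 4.3.** The increases of $\Psi$ during a stage total $O(qLK)$. Over a complete stage with $K\ge2D$, $\Psi$ has a net decrease of more than $qL^2K$.

**Proof.** Only ticks can increase $\Psi$. Since $\Delta-f$ is neutral, Lemma 4.1 gives
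$$(\sigma-\ell)\cdot\Delta\le\delta m-\Lambda+O(q)(\operatorname{len}(\Delta)+\Lambda)\le\delta m+O(q)\operatorname{len}(\Delta).$$
The ticks of a stage have total duration at most 1 and total recorded length at most $2LK$. So (4) gives the first claim.

Suppose a complete stage with $K\ge2D$ has net decrease at most $qL^2K$. Then all its decreases together are $O(qL^2K)$. Hence its moves have total recorded length $O(\alpha L^2K)$.

Let $x$ be the flow at the start of the stage. Let $x'$ be the centered flow at the start of one of its later ticks, after elapsed duration $\theta$, and let $\Lambda'$ be the value of $\Lambda$ then. For arcs live at $x'$ put $u_e=1-x_e/x'_e$ and $v_e=\ln(x'_e/x_e)$.

The vector $\theta f-(x'-x)$ is neutral. Lemma 4.1 at $x'$ gives, for some $q'=O(q)$,
$$(1-q')\theta\Lambda'\le\delta m-\sigma\cdot(x'-x)+\sum_e(u_e+q'|u_e|).$$
The function $u+q'|u|$ is increasing and $u_e\le v_e$, so we may replace $u_e$ by $v_e$. Freezing removes nonnegative terms from $\Psi$, so
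$$-\sigma\cdot(x'-x)+\sum_ev_e\le\Psi(x)-\Psi(x')=O(qL^2K).$$
The bound on the moves gives $\sum|v_e|=O(\alpha L^2K)$. Therefore
$$\theta\Lambda'=O(q\alpha L^2K)=O(K/(\Gamma L)).$$

Let $\theta_i$ be the elapsed duration at the end of the $i$th epoch of the stage. By (6), throughout epoch $i+1$ we have $\operatorname{len}(\Delta)\le O(K/(L\theta_i))+\Gamma/m\le K/\theta_i$. So this epoch lasts at least $\theta_i$. Thus $\theta_L\ge2^{L-1}\zeta>1$, although the whole phase has duration 1. ∎

**Lemma 4.4.** Assumption (3) always holds. The budgets of all stages sum to $m^{1+o(1)}$, and so do the recorded lengths of all moves.

**Proof.** Consider the execution up to any moment at which (3) still holds. Let $Z$ be the sum of the budgets of the stages begun so far. Let $Z'$ be the sum for the complete stages with $K\ge2D$.

In one phase, the budgets up to and including the first that is at least $2D$ sum to at most $8D$. Each later budget is twice one counted in $Z'$. So $Z\le2Z'+O(m\log m)$.

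Initially $\sigma\cdot x=a\cdot x\le m$ and every $x_e\ge1$, so $\Psi=O(m\log m)$. Lemma 4.3 now gives
$$0\le\Psi\le O(m\log m)-qL^2Z'+O(qLZ)\le O(m\log m)-qL^2Z'/2.$$
In particular $\Psi<m^2$. An arc about to be frozen has $x_e\ge m^3$, so it has $\sigma_e<1/m$, which means $\sigma_e=0$. Thus (3) persists.

The same inequality gives $Z=m^{1+o(1)}$. Ticks have total recorded length at most $2LZ$. Centering moves have total recorded length $O(\alpha/q)(m\log m+qLZ)$. ∎

## 5. Implementing the closure algorithm

This section maintains the flow $\Delta$ and the recorded lengths. We store the forest $\Phi$ in dynamic trees [ST] and Euler tour trees. Let $\|d\|'$ be the least recorded length of a flow that meets the demand $d$ exactly in the expanded network. Then $\|d\|\le2\|d\|'$. If $\sum_v|d(v)|=O(m^7)$, the choice of $\zeta$ also gives $\|d\|'\le2\|d\|+1/m$.

**Routing one demand.** Let $d$ be supported on $s$ terminals, with polynomially bounded entries that are multiples of $\delta$. Mark all copies of the terminals in $\Phi$. The subforest connecting the marked vertices splits into $O(\alpha s)$ edge-disjoint paths. We find them from the common ancestors of marked vertices that are consecutive in tour order (compare [KMP]).

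Replace each path by an edge, identify the copies of each terminal, and apply (A). In time $s\,m^{o(1)}$ this gives flow values for the paths, multiples of $\delta$, that meet $d$. By property 2 of (C) their recorded length is at most $\alpha\|d\|'$. For a fixed set of terminals this optimal length is a convex function of $d$.

**Maintaining $\Delta$.** The flow $\Delta$ is a sum of such path systems, on levels $0,\dots,\kappa$. A path is *lost*, and removed from its level, when one of its edges is deleted from $\Phi$. This includes any change of length. Before a tick we restore $\Delta$, if necessary, by a restart or a repair.

A *restart* occurs at the beginning of each epoch. It also occurs whenever the recorded length of the star has doubled since the last restart. That length lies between $\zeta$ and $O(m)$, so an epoch has $O(\log m)$ restarts.

Let $\hat\mu\equiv\mu$ place the mass of each free cluster at one of its nodes. A restart empties all levels and routes $d=b-\nu\hat\mu$ on level 0. If $K<M$ it takes $\nu=0$. Otherwise it finds, by binary search, the multiple $\nu$ of $\delta$ in $[-m^6,m^6]$ that gives the shortest routing. Either way it takes time $Km^{o(1)}$.

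A *repair* occurs when paths have been lost and there is no restart. Let $B=\lceil m^{1/\kappa}\rceil=m^{o(1)}$. Let $n_i$ count the paths lost, on any level, since level $i$ was last emptied. Take the least $i\ge1$ with $n_i\ge B^{\kappa-i}$, noting that $i=\kappa$ qualifies. Empty levels $i,\dots,\kappa$, and route on level $i$ the part of $d$ that the lower levels fail to meet.

**Lemma 5.1.** The flow $\Delta$ has $\operatorname{len}(\Delta)\le m^8$, and it satisfies (6) when $K\ge2D$. Repairs take amortized time $m^{o(1)}$ per edge deleted from $\Phi$.

**Proof.** Consider a repair on level $i$. After the operation that last emptied level $i-1$, the levels below $i$ met all of $d$. Since then they have only lost paths. So the missing demand has at most $2n_{i-1}<2B^{\kappa-i+1}$ terminals if $i>1$, and $O(m)=O(B^\kappa)$ terminals if $i=1$. Charge the repair to the $n_i\ge B^{\kappa-i}$ lost paths. A path is charged at most once per level, and a deletion loses at most $\kappa+1$ paths. This proves the time bound.

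The missing demand has $\|\cdot\|'$-value at most $\|d\|'$ plus the recorded length of the lower levels. By induction on the level, $\operatorname{len}(\Delta)$ is at most $(1+\alpha)^{\kappa+1}$ times the largest value of $\|d\|'$ at a tick since the last restart. The root arcs show that $\|d\|'=O(m^7)$, so $\operatorname{len}(\Delta)\le m^8$. In particular all missing demands are polynomially bounded.

Now let $K\ge2D$. The flow $f$ shows that $\|b-\nu^*\mu\|\le\Lambda$ at all times. If $K<M$, Lemma 4.2 gives $\nu^*=0=\nu$, so $\|d\|\le\Lambda$.

If $K\ge M$, let $\Lambda_0$ be the value of $\Lambda$ at the last restart. Since $\nu^*$ was a candidate, $\|d\|=O(\alpha)(\Lambda_0+1/m)$ at that moment. By the triangle inequality, $|\nu-\nu^*|\,\|\mu\|$ obeyed the same bound. By Lemma 4.1, $\|\mu\|$ is larger by at most a constant factor at any tick before the next restart. So at these ticks $\|d\|\le\Lambda+O(\alpha)(\Lambda_0+1/m)$. In both cases (6) follows from the choice of $\Gamma$. ∎

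**Maintaining recorded lengths.** We add flow lazily, extending the method of [CKLP]. Put $\varepsilon'=\varepsilon/(\alpha\kappa)$. The flow added to a live arc $e$ since its last refresh is spread over $O(\alpha\kappa)$ accounts of three types.

1. Each path of $\Delta$ has a pending amount, its flow value times the duration since it was last *settled*. Settling adds this amount to the edges of the path in $\Phi$. We settle a path when the absolute amount times its length reaches $\varepsilon'$, and when the path is removed.
2. Each live arc $e$ of the star has a pending amount, determined by the total multiple of the star added so far. We settle it into $e$'s own account when its absolute value times $\bar\ell_e$ reaches $\varepsilon'$, and when $e$ leaves the star. Two heaps of thresholds detect the first event.
3. The arc $e$ itself and each of its copies in $\Phi$ keep the sum of the amounts they receive and the sum of their absolute values. Centering moves along closed walks are entered here directly. A deleted copy passes both sums to $e$. When a sum of absolute values times $\bar\ell_e$ reaches $\varepsilon'$, we settle and clear all accounts of $e$ and refresh it. Dynamic trees detect this by path minima.

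Between moves each account of $e$ holds less than $\varepsilon'/\bar\ell_e$ in absolute value. So $\bar\ell_e=(1\pm O(\varepsilon))\ell_e$, as required.

Each unit of recorded length in a move counts at most once toward a settlement threshold and once toward a refresh threshold. By Lemma 4.4, thresholds are reached $m^{1+o(1)}$ times. Every other settlement is charged to the creation of a path or to a refresh.

A priority queue gives the next tick at which a path must be settled or an epoch or phase ends. We jump directly to that tick. No recorded value changes in between, so the state remains centered.

**Theorem 5.1.** For a closure problem of size $m$ with real weights and 0/1 masses, the $j$th breakpoint and its smallest and largest optimal sets can be found deterministically in strongly polynomial time $m^{1+o(1)}$. So can an optimal set for a given $\lambda$.

**Proof.** When the algorithm returns, $w(C)=p\mu(C)$ for every free cluster. The set $S^+-S^-$ is a union of free clusters, with positive mass and with $w^*(S^+-S^-)=0$. Hence $p=\lambda^*$.

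Consider the closed sets whose incidence vectors give reduced cost 0 to all frozen arcs. By (3) they include $S^-$ and $S^+$. The difference of two such vectors is constant on each cluster and zero on the cluster of $o$, so all these sets are optimal. Thus $S^-$ and $S^+$ are the smallest and largest of them, and graph search finds both.

There are $m^{1+o(1)}$ centering moves and refreshes, and hence $m^{1+o(1)}$ changes to $\Phi$. The length and slope of the star are kept as running sums. Lemmas 4.4 and 5.1 bound the time for restarts and repairs.

Keep the massive clusters in a search tree ordered by $w(C)/\mu(C)$, and the other free clusters in one ordered by $|w(C)|$. A phase then finds $p$, $t$ and $b$ in time $O(K_0\log m)$, rounding by binary search. By Lemma 4.2 this totals $O(m\log^2m)$.

The weights enter only through cluster sums and the formulas for $p$, $t$ and $b$. The value $t$ always equals $2^i\delta$ divided by a deviation computed in some phase, with $i=O(m\log m)$. All other numbers have $O(\log m)$ digits. So the algorithm is strongly polynomial.

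For a given $\lambda$, use weights $w-\lambda\mu$ and masses 0, and add one isolated node of mass 1. ∎

## 6. Finding a graphic polymatroid base

This section combines the tree and the closure algorithm at a fixed parameter value.

**Theorem 6.1.** For real capacities $c\ge0$, real costs and real $k>0$, a $k$-optimal set and a minimum-cost $P(kr)$-base of $c$ can be found with high probability in strongly polynomial time $m^{1+o(1)}$.

**Proof.** Lemma 3.3 and Theorem 5.1 solve the attack problem, in time $s\,m^{o(1)}$ on a minor with $s$ edges. Sort the edges by cost and apply Lemma 2.1. ∎

In the *optimal augmentation problems* we may raise each capacity $c_e$ by at most $u_e$, at a given price per unit. For packing (reinforcement) we must reach strength at least $k$ at least cost. For covering we maximize the total price while keeping the fractional arboricity at most $k$.

Each problem reduces to two runs of the greedy algorithm [C85; Ga98, Section 6]. Continuing from the vector of an earlier run amounts to placing parallel copies of the edges after the originals in the order. So Theorem 6.1 applies.

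**Theorem 6.2.** With real data, the optimal augmentation problems for packing and covering can be solved with high probability in strongly polynomial time $m^{1+o(1)}$. ∎

## 7. Covering and packing graphic polymatroids

This section computes the breakpoints of $g$. We assume that $G$ is loopless and $c>0$, as in Section 2. We first locate $\lambda_j$ closely enough to apply Lemma 3.3.

One attack problem compares a given $\lambda$ with $\lambda_j$. If the optimal set found has rank at least $j$ then $\lambda\le\lambda_j$, and otherwise $\lambda\ge\lambda_j$.

We have $\lambda_j=c(F^+-F^-)/(r(F^+)-r(F^-))$. So $c_e/n\le\lambda_j\le mc_e$ for the heaviest edge $e$ of $F^+-F^-$. Sort the numbers $2^ic_e$ for $e\in E$ and $|i|\le\log m+3$. They include one in $[\lambda_j/2,\lambda_j)$ and one in $(\lambda_j,2\lambda_j]$. Binary search among them therefore brackets $\lambda_j$ within a factor of 4. Then $O(\log^3m)$ bisections give $k$ with $|\lambda_j-k|<\rho k$.

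**Theorem 7.1.** For real capacities and any $j$, the value $\lambda_j$ and the sets $F^-,F^+$ can be found with high probability in strongly polynomial time $m^{1+o(1)}$. In particular this holds for the fractional arboricity and the strength.

**Proof.** Find $k$ as above, using Theorem 6.1, and construct the closure problem of Lemma 3.3. The convex functions $g$ and $h$ agree on a neighborhood of $\lambda_j$, so they have the same subgradients there. Hence $\lambda_j$ is also the $j$th breakpoint of $h$, and Theorem 5.1 finds it. By Lemma 3.3, $F^-=S^-\cap E$ and $F^+=S^+\cap E$. ∎

The integral covering and packing numbers are $\lceil\lambda_1\rceil$ and $\lfloor\lambda_{n-1}\rfloor$, so each takes one further rounding operation.

Let the *level* of an edge be the largest $\lambda$ for which it belongs to a $\lambda$-optimal set. The levels describe the principal partition, or equivalently the cut hierarchy of [CFL, CS].

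**Theorem 7.2.** For real capacities, the levels of all edges can be found with high probability in strongly polynomial time $m^{1+o(1)}$.

**Proof.** Apply Theorem 7.1 with $j=\lceil r(E)/2\rceil$. For $\lambda>\lambda'>0$, apply (2) to the capacities $c/\lambda$ and $c/\lambda'$ with $k=1$. It shows that every $\lambda$-optimal set is contained in every $\lambda'$-optimal set.

So the edges of $F^+-F^-$ have level $\lambda_j$. The edges of $F^-$ have the same levels as in the restriction to $F^-$. The remaining edges have the same levels as in $G/F^+$, which is loopless because $F^+$ is optimal and $c>0$. These two minors are edge-disjoint and each has rank at most $r(E)/2$. Recursion on them handles $O(m\log n)$ edges in total. ∎
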